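\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,upgreek}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vasy}{v_{\rm asy}}
\newcommand{\trel}{\tau_{\rm rel}}
\newcommand{\favg}{f_{\rm avg}^{(\tau)}}
\newcommand{\trv}{\mathrm{trv}^{(\tau)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\TVD}{TVD}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{defin}[theorem]{Definition}

\title{From inter-trace variance to mean absolute error:\\ a square-root law for reversible MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a lazy reversible Markov chain, $\tau$ times the variance of a length-$\tau$ trace average increases to the asymptotic variance $\vasy$. We show that this is the endpoint of a law valid for all moments of order $0<p\le2$. For every stationary reversible Markov process in continuous time, $\sqrt t$ times the $L^p$ error of the time average is nondecreasing. The error predicted by the central limit theorem is therefore an upper bound \emph{at every finite time}. In particular, the mean absolute error is at most $\sqrt{2\vasy/(\uppi t)}$, with no remainder term, no spectral gap, and no moment assumption beyond the second. The law fails for every $p>2$. Given a spectral gap and a bounded function, the bound is tight up to an explicit relative error $O(1/t)$.

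In discrete time the law holds for exponentially weighted traces, and for $1\le p\le 2$ it gives the Gaussian bound for the plain average with $\vasy+v_\pi$ in place of $\vasy$. For balanced $0/1$ functions we remove the weights. At every length, the mean absolute error of the plain average is at most $\sqrt{\vasy/v_\pi}$ times that of independent sampling, and this factor is optimal for each chain and function.
\end{abstract}

\section{Introduction}

Let $f$ be a real function on a set $S$, and let $\mu$ be its mean under a distribution $\pi$. An MCMC mean estimator runs a chain $\M$ with stationary distribution $\pi$ and reports the \emph{trace average} $\favg=\frac1\tau\sum_{i=1}^\tau f(X_i)$. Its error is usually judged by the central limit theorem (CLT), which by itself guarantees nothing at any finite $\tau$.

For squared error there is such a guarantee. Cousins, Haddadan and Upfal \cite{CHU} call the stationary variance of $\favg$ the \emph{inter-trace variance} $\trv$. Their Lemma~2.1 shows that for lazy reversible chains
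\begin{equation}\label{eq:chu}
v_\pi\le 2\,\mathrm{trv}^{(2)}\le 3\,\mathrm{trv}^{(3)}\le\dots\le\vasy .
\end{equation}
Thus the root mean squared error never falls faster than $\tau^{-1/2}$, and the CLT never underestimates it. The proof uses only that autocovariances are nonnegative.

The mean absolute error $\E|\favg-\mu|$ is not determined by autocovariances. Jensen's inequality and \eqref{eq:chu} bound it by $\sqrt{\vasy/\tau}$, whereas the CLT predicts about $0.798\sqrt{\vasy/\tau}$. A normal approximation cannot close this gap uniformly, because a slow chain may remain far from Gaussian for an arbitrarily long time. This leads to our question.

\smallskip
\emph{Is the monotonicity of the inter-trace variance special to squared error, or does reversibility force other measures of error to approach their Gaussian values from below as well?}
\smallskip

We show that it does so for the $L^p$ error exactly when $p\le2$, once lattice effects are accounted for.

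\subsection{Preliminaries}

All chains start at stationarity. Unless stated otherwise, $S$ is finite and $\pi>0$. Inner products and norms are those of $L^2(\pi)$, and a function also denotes the operator of multiplication by it. We write $\uppi=3.14\ldots$ for the circle constant. For a standard normal $Z$ we put $\gamma_p=\E|Z|^p$, so that $\gamma_1=\sqrt{2/\uppi}$.

\paragraph{MCMC terminology.}
We call $\M$ \emph{positive} if it is reversible and has no negative eigenvalue. Lazy reversible chains are positive. The relaxation time is $\trel=(1-\lambda_2)^{-1}$, where $\lambda_2$ is the second largest eigenvalue. We let $R=\max f-\min f$, $v_\pi=\mathrm{Var}_\pi f$ and $\vasy=\lim_\tau\tau\,\trv$. With $g=f-\mu$, define
\begin{equation}\label{eq:sigma}
\sigma^2\doteq 2\sup_{u\in L^2(\pi)}\bigl(2\ip gu-\ip u{(I-\M)u}\bigr).
\end{equation}
For an irreducible chain, $\sigma^2=2\ip g{(I-\M)^{-1}g}=\vasy+v_\pi$. This is the asymptotic variance of $\M$ run in continuous time at rate one.

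\subsection{Related Work}

Kipnis and Varadhan \cite{KV} proved the CLT for ergodic reversible chains with finite asymptotic variance. Recent work on the relation between the CLT and variance growth includes \cite{PU,BRZ}. Finite-sample bounds whose leading term matches the CLT are known for mean squared error \cite{LMN,Paulin,CHU}. Rudolf and Schweizer \cite{RS} bound the mean absolute error under mixing assumptions, with the aim of covering functions of infinite variance. Berry--Esseen bounds \cite{Lezaud} give a normal approximation with an error of order $\tau^{-1/2}$, of unspecified sign, that depends on the spectral gap. We know of no earlier bound for Markov chains that has the Gaussian constant at all times for some $p<2$. Table~\ref{tab} compares the bounds.

For independent summands, such comparisons belong to the theory of sharp Khintchine inequalities \cite{Haagerup}. The closest result is that of Eskenazis, Nayar and Tkocz \cite{ENT}, who prove Schur monotonicity of moments for sums of i.i.d.\ Gaussian mixtures. It gives the square-root law for our weighted sums when the samples are independent and symmetric. Our sums are dependent and need not be symmetric.

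That reversibility produces mixtures of exponentials is classical \cite{Keilson}. The matrix pencil in our Lemma~\ref{lem:geo} is that of Wiener--Hopf theory for Markov chains \cite{BRW}, and we claim no novelty for that lemma. Our strategy of seeking Stieltjes structure in the variable dual to \emph{time}, and of moving a Fourier contour to where the symbol is real, is borrowed from Kwa\'snicki \cite{Kwasnicki}. Extending Rogers \cite{Rogers}, he uses it for Wiener--Hopf factors of L\'evy processes with completely monotone jumps.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}
\hline
method & mean absolute error & valid for\\
\hline
CLT \cite{KV} & $\gamma_1\sqrt{\vasy/\tau}\,(1+o(1))$ & $\tau\to\infty$\\
Variance and Jensen \cite{CHU} & $\le\sqrt{\vasy/\tau}$ & all $\tau$\\
\hline
Theorem~\ref{thm:cont} & $\le\gamma_1\sqrt{\vasy/t}$ & all $t$, continuous time\\
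Corollary~\ref{cor:plain} & $\le\gamma_1\sqrt{(\vasy+v_\pi)/\tau}$ & all $\tau$\\
Theorem~\ref{thm:bool} & $\le\sqrt{\vasy/v_\pi}\times{}$error of $\tau$ independent samples & all $\tau$, balanced $0/1$ functions\\
\hline
\end{tabular}
\caption{Mean absolute error of the trace average of a positive chain.}\label{tab}
\end{table}

\subsection{Our Contributions}

\begin{enumerate}
\item We extend \eqref{eq:chu} to all moments of order $p\le2$, for weighted traces (Theorem~\ref{thm:law}) and for ordinary time averages in continuous time (Theorem~\ref{thm:cont}).
\item We deduce that the Gaussian moment is an upper bound at every time. It is tight up to a relative error $20\trel^2R^2/(\sigma^2\tau)$, whose order in $\tau$ is the square of the Berry--Esseen rate (Theorem~\ref{thm:gauss}).
\item For $0/1$ functions we prove an exact comparison of the unweighted trace average with fair coin tossing (Theorem~\ref{thm:bool}).
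\item We show that the law fails for $p>2$, without positivity, and without reversibility (\S\ref{sec:disc}). We apply it to the cycle example of \cite{CHU} and to the total variation error of the empirical distribution (\S\ref{sec:app}).
\end{enumerate}

\section{The Inter-Trace Moments}

The literal analogue of \eqref{eq:chu} fails even for independent samples. For the simple random walk $S_\tau$, the ratio $\E|S_\tau|/\sqrt\tau$ starts $1,\ 1/\sqrt2,\ \sqrt3/2$. This is a lattice effect. In this section we remove it by holding each state for an exponential time. In \S\ref{sec:bool} we keep it and account for it exactly.

\begin{defin}[Inter-trace moment]
Let $\xi_1,\xi_2,\dots$ be independent exponential variables of mean one, independent of the chain. For $g:S\to\R$, the \emph{weighted trace sum} is $W_\tau=\sum_{i=1}^\tau\xi_i\,g(X_i)$, and the \emph{inter-trace moment} of order $p$ is $\E|W_\tau/\tau|^p$. We normalize by
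\[
e_\tau\doteq\E(\xi_1+\dots+\xi_\tau)^{p/2}=\frac{\Gamma(\tau+p/2)}{\Gamma(\tau)} .
\]
\end{defin}

\noindent\textbf{Remark.} For $p\le2$ we have $e_\tau\le\tau^{p/2}$ by Jensen's inequality. For $p=2$ and $g=f-\mu$ we have $\E W_\tau^2/e_\tau=\tau\,\trv+v_\pi$. So the case $p=2$ of the next two theorems contains \eqref{eq:chu}.

\begin{theorem}[Square-root law]\label{thm:law}
Let $\M$ be positive, let $g:S\to\R$ be arbitrary, and let $0<p\le2$. Then $\E|W_\tau|^p/e_\tau$ is nondecreasing in $\tau$, and so is $\E|W_\tau|^p/\tau^{p/2}$.
\end{theorem}

\begin{theorem}[Gaussian bound and its accuracy]\label{thm:gauss}
Let $\M$ be positive and irreducible, let $f$ be nonconstant, and let $g=f-\mu$. For $0<p\le2$ and every $\tau\ge1$,
\[
1-\frac{20\,\trel^2R^2}{\sigma^2\,\tau}\ \le\ \frac{\E|W_\tau|^p}{\gamma_p\,\sigma^p\,e_\tau}\ \le\ 1 .
\]
For independent tosses of a fair coin, the upper bound is an equality for all $\tau$ and $p$.
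\end{theorem}

These are proved in \S\ref{app:law} and \S\ref{app:gauss}. The conditional expectation of $W_\tau/\tau$ given the trace is $\favg-\mu$. Jensen's inequality therefore gives a bound for the usual estimator.

\begin{coro}\label{cor:plain}
Let $\M$ be positive and irreducible, and let $1\le p\le2$. For every $\tau\ge 1$,
\[
\E|\favg-\mu|^p\le\gamma_p\Bigl(\frac{\vasy+v_\pi}{\tau}\Bigr)^{p/2}.
\]
\end{coro}

In continuous time, both the weights and the term $v_\pi$ disappear. The next result is proved in \S\ref{app:cont}, where we also extend Theorems~\ref{thm:law} and~\ref{thm:gauss} to general state spaces.

\begin{theorem}[Continuous time]\label{thm:cont}
Let $(X_t)$ be a jointly measurable, stationary, reversible Markov process on a standard Borel space, whose semigroup is strongly continuous on $L^2(\pi)$. Let $f\in L^2(\pi)$, $\bar f_t=\frac1t\int_0^tf(X_s)\,ds$, and $\vasy=2\int_0^\infty\mathrm{Cov}(f(X_0),f(X_s))\,ds$. For $0<p\le2$:
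\begin{enumerate}
\item for every $a\in\R$, the function $t\mapsto t^{p/2}\,\E|\bar f_t-a|^p$ is nondecreasing;
\item $\E|\bar f_t-\mu|^p\le\gamma_p(\vasy/t)^{p/2}$ for all $t>0$;
\item if $f$ is nonconstant with range $R<\infty$ and the generator has spectral gap $1/\trel>0$, then
\[
\E|\bar f_t-\mu|^p\ge\gamma_p\Bigl(\frac{\vasy}{t}\Bigr)^{p/2}\Bigl(1-\frac{20\,\trel^2R^2}{\vasy\,t}\Bigr).
\]
\end{enumerate}
\end{theorem}

\section{Unweighted Traces of $0/1$ Functions}\label{sec:bool}

For a $0/1$ function, the lattice effect can be divided out by comparing with coin tossing. Let
\[
b_\tau\doteq\E\bigl|\tfrac1\tau\,\mathrm{Bin}(\tau,\tfrac12)-\tfrac12\bigr|
\]
be the mean absolute error of $\tau$ independent fair bits.

\begin{theorem}[Comparison with coin tossing]\label{thm:bool}
Let $\M$ be positive and let $f:S\to\{0,1\}$. The ratios $r_\tau=\E|\favg-\frac12|\big/b_\tau$ satisfy $r_\tau\le r_{\tau+2}$ for all $\tau\ge1$. If moreover $\M$ is irreducible and $\mu=\frac12$, then $r_\tau\to\sqrt{\vasy/v_\pi}$, and hence
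\[
\E|\favg-\mu|\ \le\ \sqrt{\frac{\vasy}{v_\pi}}\;b_\tau\qquad\text{for every }\tau\ge1 .
\]
\end{theorem}

The proof is in \S\ref{app:bool}. It is common practice to take the error of independent sampling and inflate it by the square root of the integrated autocorrelation time $\vasy/v_\pi$. In the setting of the theorem this rule is a rigorous upper bound, even for traces much shorter than $\trel$.

\subsection{Discussion and comparison with prior work}\label{sec:disc}

\paragraph{Comparison with variance bounds.}
To certify mean absolute error $\varepsilon$, the variance bound asks for time $\vasy/\varepsilon^2$. Theorem~\ref{thm:cont} asks for $t_0=\frac2\uppi\vasy/\varepsilon^2$, which is $36\%$ less. For each process this is optimal up to an additive term independent of $\varepsilon$. Indeed, let $D=\trel^2R^2/\vasy$, and suppose the error is at most $\varepsilon$ at some $t\ge40D$. Part~3 gives $t\ge t_0(1-20D/t)^2$. Hence $t\ge t_0/4$, and then $t\ge t_0-40Dt_0/t\ge t_0-160D$.

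In discrete time, Corollary~\ref{cor:plain} with $p=1$ improves on the variance bound whenever $\vasy\ge1.76\,v_\pi$. Its ratio to the CLT value tends to one as $\vasy/v_\pi\to\infty$. A single fair bit shows that the term $v_\pi$ cannot simply be deleted.

\paragraph{The range $p\le2$ is optimal.}
Let $p>2$, and take independent samples of a $0/1$ function with mean $\eta$. Then $\sigma^2\le2\eta$, while $\E|W_1|^p\ge\eta(1-\eta)^p$. As $\eta\to0$, the upper bound of Theorem~\ref{thm:gauss} fails by an unbounded factor. Since $\E|W_\tau|^p/\tau^{p/2}\to\gamma_p\sigma^p$, monotonicity fails too.

\paragraph{Positivity and reversibility are needed.}
For the chain alternating between $g=1$ and $g=-1$, we have $\E W_1^2=\E W_2^2=2$, so the square-root law fails. Next, take the walk on an even $n$-cycle that stays or moves clockwise with probability $\frac12$ each, with $g=\pm1$ on the two halves. By the law of large numbers, $\E|W_n|$ has order $n$, while $\E|W_{2n}|=o(n)$.

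\paragraph{Parity.}
The step $2$ in Theorem~\ref{thm:bool} cannot be replaced by $1$. With $g=2f-1$ and $C_j=\ip g{\M^jg}$, one has $r_2=1+C_1$ and $r_3=1+(2C_1+C_2)/3$. Thus $r_3<r_2$ whenever $C_2<C_1$.

\paragraph{An open case.}
We do not know whether the bound of Theorem~\ref{thm:bool} holds for $0/1$ functions of arbitrary mean $\mu$, with $b_\tau$ replaced by the error of $\mathrm{Bin}(\tau,\mu)/\tau$. For these functions we have only Corollary~\ref{cor:plain}.

\section{Application to the cycle and to empirical distributions}\label{sec:app}

\paragraph{The cycle.}
Example~2.2 of \cite{CHU} takes the lazy simple walk on the $n$-cycle, and the function $f_i$ made of alternating runs of $i$ zeros and $i$ ones. Assume that $2i$ divides $n$, and let $g=2f_i-1$. If $(I-\M)u=g$, then $d(x)=\frac14(u(x+1)-u(x))$ has mean zero and satisfies $d(x-1)-d(x)=g(x)$. So $d$ is a triangular wave with unit steps between $\pm i/2$, and $\|d\|^2=(i^2+2)/12$. Hence $2\ip gu=8\|d\|^2$ and $\vasy/v_\pi=8\|d\|^2-1=(2i^2+1)/3$. For $f=f_i$, Theorem~\ref{thm:bool} gives
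\[
\E|\favg-\tfrac12|\le\sqrt{(2i^2+1)/3}\;b_\tau\qquad\text{for all }\tau,
\]
with the best possible constant for each $i$.

\paragraph{The empirical distribution.}
Let $\hat\pi_\tau$ be the empirical distribution of a trace. Let $\kappa=\sum_{j\ge2}(1-\lambda_j)^{-1}$ be Kemeny's constant, where $\lambda_j$ are the eigenvalues of $\M$.

\begin{coro}
If $\M$ is positive and irreducible, then $\E\TVD(\hat\pi_\tau,\pi)\le\sqrt{\kappa/(\uppi\tau)}$ for all $\tau$. For a finite reversible chain in continuous time, $\sqrt t\,\E\TVD(\hat\pi_t,\pi)$ is nondecreasing.
\end{coro}

\begin{proof}
Let $\psi_j$ be orthonormal eigenfunctions of $\M$. For the indicator of $x$, \eqref{eq:sigma} equals $\sigma_x^2=2\pi(x)^2\sum_{j\ge2}\psi_j(x)^2/(1-\lambda_j)$. So $\sum_x\sigma_x^2/\pi(x)=2\kappa$, and $\sum_x\sigma_x\le\sqrt{2\kappa}$ by Cauchy--Schwarz. Now sum Corollary~\ref{cor:plain} with $p=1$ over $x$ and divide by two. For the second claim, sum part~1 of Theorem~\ref{thm:cont}.
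\end{proof}

On the lazy cycle $\kappa=(n^2-1)/3$, so the expected distance is at most $n/\sqrt{3\uppi\tau}$. By the CLT, $\sqrt\tau\,\E\TVD(\hat\pi_\tau,\pi)$ tends to $\sqrt{(2\kappa-n+1)/(2\uppi)}$. The constant is therefore optimal up to a factor $1+O(1/n)$.

\appendix

\section{A Compendium of Proofs}

\paragraph{Prelude.}
Both monotonicity theorems follow one plan. We divide the generating function of the moments by that of the coin-tossing case, and show that the quotient has nonnegative Taylor coefficients. The following lemma then finishes the proof. For $0<q\le1$ put
\[
c_n=\frac{\Gamma(n+q)}{\Gamma(n)\Gamma(1+q)},\qquad\text{so that}\qquad\sum_{n\ge1}c_nz^{n-1}=(1-z)^{-1-q}.
\]

\begin{lemma}\label{lem:coef}
Suppose $(1-z)^{1+q}\sum_{n\ge1}a_nz^{n-1}=\sum_{j\ge0}m_jz^j$ with all $m_j\ge0$. Then $a_n/c_n$ and $a_n/n^q$ are nondecreasing.
\end{lemma}

\begin{proof}
We have $a_n/c_n=\sum_{j<n}m_j\,c_{n-j}/c_n$. The ratio $c_k/c_{k+1}=k/(k+q)$ increases with $k$, so each $c_{n-j}/c_n$ is nondecreasing in $n$. Finally, $c_n/n^q$ is nondecreasing because $(1+1/n)^q\le1+q/n$.
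\end{proof}

\subsection{The square-root law}\label{app:law}

Put $q=p/2$ and $h_n=\E|W_n|^p$, and note that $e_n=\Gamma(1+q)c_n$. For $0<z<1$ define
\[
\alpha=1-z,\qquad B=I-z\M,\qquad G=B^{-1/2}\,g\,B^{-1/2}.
\]
Here $B$ is positive definite, $B\one=\alpha\one$, and $G$ is self-adjoint.

\begin{lemma}[Traces of geometric length]\label{lem:geo}
$\displaystyle\alpha^{1+q}\sum_{n\ge1}h_nz^{n-1}=\Gamma(1+p)\,\ip\one{(\alpha G^2)^q\one}$.
\end{lemma}

\begin{proof}
For $\theta\in\R$ let $\Delta=(I-i\theta g)^{-1}$. Integrating out the weights gives $\E e^{i\theta W_n}=\ip\one{\Delta(\M\Delta)^{n-1}\one}$. Let $N$ be independent of everything else, with $\mathbb P(N=n)=\alpha z^{n-1}$. Since $\|\Delta\|\le1$, we may sum the geometric series:
\[
\E e^{i\theta W_N}=\alpha\ip\one{(\Delta^{-1}-z\M)^{-1}\one}=\alpha\ip\one{(B-i\theta g)^{-1}\one}=\ip\one{(I-i\theta G)^{-1}\one}.
\]
The last step uses $B^{-1/2}\one=\alpha^{-1/2}\one$. Thus $W_N$ has the law of $\xi V$, where $\xi$ is exponential of mean one, and $V$ is independent of $\xi$ and distributed as the spectral measure of $G$ at $\one$. Hence $\E|W_N|^p=\Gamma(1+p)\ip\one{(G^2)^q\one}$. Multiply by $\alpha^q$.
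\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Let $m_j$ be the Taylor coefficients in $z$ of the left side of Lemma~\ref{lem:geo}. By Lemma~\ref{lem:coef} it suffices to show $m_j\ge0$. Each $m_j$ is a finite linear combination of $h_1,\dots,h_{j+1}$, and is continuous in $(g,p)$. We may therefore assume that $g$ has no zeros and that $q<1$.

\smallskip
\emph{Step 1: removing the fractional power.}
For $x>0$ we have $x^q=\frac{\sin\uppi q}{\uppi}\int_0^\infty(1+s/x)^{-1}s^{q-1}\,ds$. Apply this to the positive definite matrix $\alpha G^2$. Since
\[
I+s(\alpha G^2)^{-1}=\alpha^{-1}B^{1/2}\,T_s(z)\,B^{1/2},\qquad T_s(z)\doteq\alpha B^{-1}+s\,g^{-1}Bg^{-1},
\]
and $B^{-1/2}\one=\alpha^{-1/2}\one$, we obtain
\begin{equation}\label{eq:frac}
\sum_{j\ge0}m_jz^j=\Gamma(1+p)\,\frac{\sin\uppi q}{\uppi}\int_0^\infty\ip\one{T_s(z)^{-1}\one}\,s^{q-1}\,ds .
\end{equation}

\emph{Step 2: linearizing in $z$.}
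Since $0\preceq\M\preceq I$, we can set $Q=(\M(I-\M))^{1/2}$. The block matrix $\left(\begin{smallmatrix}I-\M&Q\\Q&\M\end{smallmatrix}\right)$ is an orthogonal projection; this is the standard dilation of a positive contraction \cite{Halmos}. On $L^2(\pi)\oplus L^2(\pi)$ define
\[
\mathcal A=\begin{pmatrix}I+sg^{-2}&0\\0&I\end{pmatrix},\qquad
\mathcal B=\begin{pmatrix}I-\M+sg^{-1}\M g^{-1}&Q\\Q&\M\end{pmatrix}.
\]
These do not depend on $z$, and $0\preceq\mathcal B\preceq\mathcal A$. The lower right block of $\mathcal A-z\mathcal B$ is $B$. Using $B+z\M=I$, its Schur complement is
\begin{align*}
I-z(I-\M)-z^2\M(I-\M)B^{-1}+sg^{-1}Bg^{-1}
&=I-z(I-\M)B^{-1}+sg^{-1}Bg^{-1}\\
&=\alpha B^{-1}+sg^{-1}Bg^{-1}=T_s(z).
\end{align*}
Hence $T_s(z)^{-1}$ is the upper left block of $(\mathcal A-z\mathcal B)^{-1}$.

\smallskip
\emph{Step 3: reading off the coefficients.}
Put $\mathcal C=\mathcal A^{-1/2}\mathcal B\mathcal A^{-1/2}$ and $w=\mathcal A^{-1/2}(\one,0)$. Then $0\preceq\mathcal C\preceq I$, and
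\[
\ip\one{T_s(z)^{-1}\one}=\ip w{(I-z\mathcal C)^{-1}w}=\sum_{j\ge0}\ip w{\mathcal C^jw}\,z^j .
\]
All these coefficients are nonnegative. Tonelli's theorem applied to \eqref{eq:frac} gives $m_j\ge0$.
\end{proof}

\subsection{The Gaussian bound and its accuracy}\label{app:gauss}

At a random length, Lemma~\ref{lem:geo} reduces the problem to two moments of a spectral measure. Monotonicity then transfers the estimate to a fixed length.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $\rho_n=h_n/(\gamma_p\sigma^pe_n)$, which is nondecreasing by Theorem~\ref{thm:law}. Let $N$ now have the negative binomial law $\mathbb P(N=n)=\alpha^{1+q}c_nz^{n-1}$, whose mean is $1+(1+q)z/\alpha\le2/\alpha$. Let $Y\ge0$ be distributed as the spectral measure of $2\alpha G^2/\sigma^2$ at $\one$. The duplication formula gives $\Gamma(1+p)=2^q\gamma_p\Gamma(1+q)$, so Lemma~\ref{lem:geo} reads
\begin{equation}\label{eq:Y}
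\E\rho_N=\E Y^q .
\end{equation}
Put $u=B^{-1}g$. Then $G\one=\alpha^{-1/2}B^{-1/2}g$ and $G^2\one=\alpha^{-1/2}B^{-1/2}(gu)$. Therefore
\[
\beta\doteq\E Y=\frac{2\ip gu}{\sigma^2},\qquad \E Y^2=\frac{4\alpha}{\sigma^4}\ip{gu}{B^{-1}(gu)} .
\]
Since $B=(I-\M)+\alpha\M$, on functions of mean zero we have
\begin{equation}\label{eq:B}
\trel^{-1}I\preceq I-\M\preceq B\preceq(1+\alpha\trel)(I-\M).
\end{equation}
In particular $1-\alpha\trel\le\beta\le1$.

\smallskip
\emph{Upper bound.}
By \eqref{eq:Y} and Jensen's inequality, $\E\rho_N\le\beta^q\le1$. Thus $\rho_\tau\,\mathbb P(N\ge\tau)\le1$. Letting $\alpha\to0$ gives $\rho_\tau\le1$.

\smallskip
\emph{Lower bound.}
Let $D=\trel^2R^2/\sigma^2$. Since $\sigma^2\le2\trel v_\pi\le\trel R^2/2$, we have $D\ge2\trel\ge2$. By \eqref{eq:B}, $\|u\|^2\le\trel\ip gu\le\trel\sigma^2/2$. Split $gu$ into its mean $\ip gu$ and a function of mean zero. Using $|g|\le R$, we get
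\[
\E Y^2\le\frac{4\alpha}{\sigma^4}\Bigl(\frac{\ip gu^2}{\alpha}+\trel R^2\|u\|^2\Bigr)\le\beta^2+2\alpha D .
\]
The convex function $y^{q-1}$ lies above its tangent at $1$. So $y^q\ge(2-q)y-(1-q)y^2$ for $y\ge0$, and
\[
\E Y^q\ge\beta+(1-q)\beta(1-\beta)-2\alpha D\ge1-\tfrac52\alpha D .
\]
For $\tau\le4$ the claimed lower bound is negative. For $\tau>4$ take $\alpha=4/\tau$, so that $\mathbb P(N\le\tau)\ge\frac12$ by Markov's inequality. As $1-\rho_n$ is nonnegative and nonincreasing,
\[
1-\rho_\tau\le2\,\E(1-\rho_N)\le5\alpha D=20D/\tau .
\]

\emph{Equality.}
For independent fair signs $g=\pm1$ on two states, $\sigma^2=2$. In the basis $(\one,g)$ we have $B=\mathrm{diag}(\alpha,1)$, and multiplication by $g$ swaps the basis vectors. So $\alpha G^2=I$ and $Y=1$. Then \eqref{eq:Y} and $\rho_n\le1$ force $\rho_n=1$ for all $n$.
\end{proof}

\subsection{General state spaces and continuous time}\label{app:cont}

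\begin{lemma}\label{lem:general}
Let $\M$ be a reversible kernel on a standard Borel space that is positive semidefinite on $L^2(\pi)$. Then Theorem~\ref{thm:law} holds for $g\in L^2(\pi)$. With $\sigma^2$ given by \eqref{eq:sigma}, the upper bound of Theorem~\ref{thm:gauss} holds for $f\in L^2(\pi)$, and the lower bound holds if $R$ and $\trel$ are finite.
\end{lemma}

\begin{proof}
Take refining finite partitions that generate the $\sigma$-algebra, and let $E_k$ be the corresponding conditional expectations. Then $\M_k=E_k\M E_k$ defines a positive chain on the cells of positive mass. Put $g_k=E_kg$.

The contractions $\M_k$ and $(I-i\theta g_k)^{-1}$ converge strongly to $\M$ and $(I-i\theta g)^{-1}$. By the formula for $\E e^{i\theta W_n}$ in the proof of Lemma~\ref{lem:geo}, the weighted sums of $(\M_k,g_k)$ converge in law to $W_n$. Their second moments are at most $2n^2\|g\|^2$, so their $p$th moments converge for $p<2$. This proves monotonicity.

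Next, $\sigma_k^2$ is the supremum \eqref{eq:sigma} restricted to functions constant on cells. Hence $\sigma_k^2\uparrow\sigma^2$. The upper bound in \S\ref{app:gauss} used only $2\ip g{B^{-1}g}\le\sigma^2$. This follows from \eqref{eq:sigma} and $B\succeq I-\M$, with no need for irreducibility. For the lower bound, $\M_k$ has relaxation time at most $\trel$, and $g_k$ has range at most $R$. So both bounds pass to the limit. Finally, let $p\uparrow2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Let $(P_t)$ be the semigroup, and let $g=f-a$. For $\eta>0$, the kernel $P_\eta=P_{\eta/2}^2$ is positive semidefinite. Form $W_n$ from the samples $X_\eta,X_{2\eta},\dots$, with $n=\lceil t/\eta\rceil$. As $\eta\to0$,
\[
\eta W_n\longrightarrow\int_0^tg(X_s)\,ds\quad\text{in }L^2 .
\]
Indeed, the unweighted Riemann sums converge because $s\mapsto g(X_s)$ is continuous in mean square, and the weights add an error of variance $\eta^2n\|g\|^2\to0$. Part~1 now follows from Lemma~\ref{lem:general}.

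Now take $a=\mu$. We may assume $\vasy<\infty$. Let $\chi$ be the spectral measure at $g$ of minus the generator. Then $\vasy=2\int\lambda^{-1}d\chi(\lambda)$, while \eqref{eq:sigma} for $P_\eta$ equals $\sigma_\eta^2=2\int(1-e^{-\eta\lambda})^{-1}d\chi(\lambda)$. From $1\le x/(1-e^{-x})\le1+x$ we get
\[
\vasy\le\eta\sigma_\eta^2\le\vasy+2\eta v_\pi .
\]
Also $\eta^{p/2}e_n\to t^{p/2}$. Under the hypothesis of part~3, $\eta$ times the relaxation time of $P_\eta$ tends to $\trel$. Parts~2 and~3 are therefore the limits of the two bounds in Lemma~\ref{lem:general}.
\end{proof}

\subsection{Comparison with coin tossing}\label{app:bool}

\paragraph{Prelude.}
We write the mean absolute value as an integral over the unit circle. Positivity of $\M$ lets us move the contour to the real line, where the tilted transition operator is self-adjoint. Splitting by parity then exposes a function whose imaginary part has a fixed sign. The maximum principle turns this into positivity of coefficients.

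\begin{proof}[Proof of Theorem~\ref{thm:bool}]
Let $g=2f-1$ and $S_n=\sum_{i\le n}g(X_i)$. In this proof $h_n=\E|S_n|$ and $q=\frac12$. By de Moivre's formula \cite{DZ}, the simple random walk has mean absolute value $2k\binom{2k}k4^{-k}=c_k$ at both times $2k-1$ and $2k$. Hence $r_{2k-1}=h_{2k-1}/c_k$ and $r_{2k}=h_{2k}/c_k$.

Let $a_k$ denote either $h_{2k-1}$ (the odd case) or $h_{2k}$ (the even case). In both cases $a_1\ge1$, since $h_1=1$ and $h_2=1+\ip g{\M g}$. By Lemma~\ref{lem:coef}, monotonicity follows if
\[
\Phi(y)\doteq(1-1/y)^{3/2}\sum_{k\ge1}a_ky^{1-k},\qquad|y|>1,
\]
has nonnegative coefficients as a series in $1/y$. All roots are principal.

\smallskip
\emph{Step 1: an integral over the circle.}
Let $A_\pm=\M^{1/2}1_{\{g=\pm1\}}\M^{1/2}$. These are positive semidefinite, and $A_++A_-=\M\preceq I$. Put $K(\zeta)=\zeta A_++\zeta^{-1}A_-=\M^{1/2}\zeta^g\M^{1/2}$. Then $\E\zeta^{S_n}=\ip\one{K(\zeta)^n\one}$, and $\|K(\zeta)\|\le1$ when $|\zeta|=1$.

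Fix $x$ with $|x|>1$ and $\im x>0$, and define the rational function
\[
U(\zeta)=\tfrac12\ip\one{(x-K(\zeta))^{-1}\one}+\tfrac12\ip\one{(x-K(1/\zeta))^{-1}\one}.
\]
It satisfies $U(1)=1/(x-1)$, and $U'(1)=0$ because $U(\zeta)=U(1/\zeta)$. For every integer $k$ we have $\frac1{2\uppi i}\oint_{|\zeta|=1}(\zeta^k+\zeta^{-k}-2)(\zeta-1)^{-2}d\zeta=|k|$, and the integrand is bounded by $k^2$. Expanding the resolvents in powers of $1/x$ therefore gives
\begin{equation}\label{eq:circle}
H(x)\doteq\sum_{n\ge1}h_nx^{-n-1}=\frac1{\uppi i}\oint_{|\zeta|=1}\frac{U(\zeta)-U(1)}{(\zeta-1)^2}\,d\zeta .
\end{equation}

\emph{Step 2: moving to the real line.}
For real $\zeta\ne0$, the matrix $K(\zeta)$ is self-adjoint, so $|U(\zeta)|\le1/\im x$. Thus $U$ has no pole on $\R\cup\{\infty\}$.

Suppose $x-K(\zeta)$ is singular, so that $|\zeta|\ne1$. Pairing with a unit vector in its kernel gives $x=a\zeta+b/\zeta$, with $a,b\ge0$ and $a+b\le1$. If $|\zeta|>1$, then
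\[
0<|x|-1\le a|\zeta|+b/|\zeta|-a-b=(|\zeta|-1)(a-b/|\zeta|).
\]
So $a>b/|\zeta|\ge b/|\zeta|^2$. Since $\im x=(a-b/|\zeta|^2)\im\zeta$, we conclude that $\im\zeta>0$. If $|\zeta|<1$, the same argument applied to $1/\zeta$ gives $\im\zeta<0$. The map $\zeta\mapsto1/\zeta$ exchanges these two regions, so the conclusion holds for both terms of $U$.

Consequently the poles of $U$ inside the unit circle are exactly its poles in the lower half-plane. The integrand of \eqref{eq:circle} is regular at $1$ and is $O(|\zeta|^{-2})$ at infinity. The residue theorem gives $\oint_{|\zeta|=1}=-\int_{-\infty}^\infty$.

For $\theta\in\R$, let $\nu_\theta$ be the average of the spectral measures of $K(e^\theta)$ and $K(e^{-\theta})$ at $\one$. It is a probability measure on $[0,\infty)$ with mean $\cosh\theta$, and $\nu_0=\delta_1$. Substitute $\zeta=\pm e^\theta$ and use $K(-\zeta)=-K(\zeta)$:
\begin{equation}\label{eq:line}
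H(x)=\frac i{4\uppi}\int_\R\int\left[\frac{\frac1{x-\lambda}-\frac1{x-1}}{\sinh^2(\theta/2)}+\frac{\frac1{x+\lambda}-\frac1{x-1}}{\cosh^2(\theta/2)}\right]\nu_\theta(d\lambda)\,d\theta .
\end{equation}
Here and below, the integral in $\lambda$ is taken first. By conjugation, \eqref{eq:line} holds for $\im x<0$ with $-i$ in place of $i$.

\smallskip
\emph{Step 3: splitting by parity.}
Let $|y|>1$, $\im y>0$ and $x=\sqrt y$. Then $\frac12(H(x)+H(-x))=\sum_kh_{2k-1}y^{-k}$ and $\frac x2(H(x)-H(-x))=\sum_kh_{2k}y^{-k}$. Insert \eqref{eq:line}, and use $\int\lambda\,d\nu_\theta=\cosh\theta$ together with
\[
\frac1{\sinh^2(\theta/2)}+\frac1{\cosh^2(\theta/2)}=\frac{4\cosh\theta}{\sinh^2\theta},\qquad
\frac1{\sinh^2(\theta/2)}-\frac1{\cosh^2(\theta/2)}=\frac4{\sinh^2\theta}.
\]
Put $\omega=\cosh\theta$ in the odd case and $\omega=\lambda$ in the even case. In both cases the result is
\begin{equation}\label{eq:J}
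\sum_{k\ge1}a_ky^{-k}=\frac{i\sqrt y}{\uppi}\,J(y),\qquad
J(y)\doteq\int_\R\int\omega\Bigl(\frac1{y-\lambda^2}-\frac1{y-1}\Bigr)\nu_\theta(d\lambda)\,\frac{d\theta}{\sinh^2\theta}.
\end{equation}
For $y\in\mathbb C\setminus[0,\infty)$, the inner integral is built from matrix elements of $(y-K(e^{\pm\theta})^2)^{-1}$. It is analytic in $y$, smooth and even in $\theta$, and zero at $\theta=0$. Locally uniformly in $y$, it is therefore $O(\theta^2)$ near $0$, and it is $O(\cosh\theta)$ everywhere. So $J$ is analytic on $\mathbb C\setminus[0,\infty)$, and it is real on $(-\infty,0)$.

Set $F(y)=(y-1)^2J(y)$. Since $\omega\ge0$ and
\[
(y-1)^2\Bigl(\frac1{y-\lambda^2}-\frac1{y-1}\Bigr)=\lambda^2-1+\frac{(\lambda^2-1)^2}{y-\lambda^2},
\]
we have $\im F\le0$ on the upper half-plane. On that half-plane, $(1-1/y)^{3/2}y^{3/2}=(y-1)^{3/2}$ and $\sqrt{y-1}=i\sqrt{1-y}$. So \eqref{eq:J} becomes
\begin{equation}\label{eq:Phi}
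\Phi(y)=\frac{F(y)}{\uppi\sqrt{1-y}} .
\end{equation}
This continues $\Phi$ analytically to the whole upper half-plane and across $(-\infty,0)$, where it is real.

\smallskip
\emph{Step 4: the maximum principle.}
Since $\Phi(\infty)=a_1>0$, the function $F$ is not constant. By the open mapping theorem, $\im F<0$ on the upper half-plane. Take $\arg F$ and $\arg(1-y)$ in $(-\uppi,0)$. Then
\[
\varphi(y)=\arg F(y)-\tfrac12\arg(1-y)
\]
is a harmonic branch of $\arg\Phi$, with values in $(-\uppi,\uppi/2)$.

As $y$ tends to a real point $y_0<1$, we have $\arg(1-y)\to0$, so $\limsup\varphi\le0$. As $y$ tends to $y_0>1$, the defining series shows that $\Phi(y)\to\Phi(y_0)>0$, so $\varphi\to0$. Theorem~\ref{thm:lind} gives $\varphi\le0$. Hence $\im\Phi\le0$ on the upper half-plane.

Moreover $\Phi$ is analytic at $\infty$, and is analytic and real on $\R\setminus[0,1]$. By Theorem~\ref{thm:nev}, there is a finite positive measure $m$ on $[0,1]$ such that, for $|y|>1$,
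\[
\Phi(y)=a_1+\int\frac{m(ds)}{y-s}=a_1+\sum_{j\ge1}y^{-j}\int s^{j-1}\,m(ds).
\]
All coefficients are nonnegative, which proves $r_\tau\le r_{\tau+2}$.

\smallskip
\emph{Step 5: the limit.}
Let $\M$ be irreducible and $\mu=\frac12$. By Theorem~\ref{thm:clt}, $\sqrt\tau(\favg-\mu)$ converges in law to $\mathcal N(0,\vasy)$. Its second moments are bounded, so $\sqrt\tau\,\E|\favg-\mu|\to\gamma_1\sqrt{\vasy}$. Likewise $\sqrt\tau\,b_\tau\to\gamma_1/2=\gamma_1\sqrt{v_\pi}$. Thus $r_\tau$ increases to $\sqrt{\vasy/v_\pi}$ along each parity class.
\end{proof}

\section{Theorems Used from the Literature}

\begin{theorem}[Lindel\"of's maximum principle; see {\cite[Ch.~I]{GM}}]\label{thm:lind}
Let $\varphi$ be bounded and harmonic on the upper half-plane. If $\limsup_{y\to y_0}\varphi(y)\le0$ for all but finitely many $y_0\in\R\cup\{\infty\}$, then $\varphi\le0$.
\end{theorem}

\begin{theorem}[Nevanlinna representation; see {\cite[Ch.~II]{Donoghue}}]\label{thm:nev}
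Let $\Phi$ be analytic with $\im\Phi\le0$ on the upper half-plane. Suppose it continues analytically, with real values, across $(\R\cup\{\infty\})\setminus[0,1]$. Then $\Phi(y)=\Phi(\infty)+\int(y-s)^{-1}m(ds)$ for a finite positive measure $m$ on $[0,1]$.
\end{theorem}

\begin{theorem}[Markov chain CLT; see \cite{KV}]\label{thm:clt}
For a stationary, irreducible, reversible chain on a finite set, $\sqrt\tau(\favg-\mu)$ converges in law to $\mathcal N(0,\vasy)$.
\end{theorem}

\begin{thebibliography}{99}
\small
\bibitem{BRW} M.~T. Barlow, L.~C.~G. Rogers and D. Williams. Wiener--Hopf factorization for matrices. \emph{S\'eminaire de Probabilit\'es XIV}, Springer, 1980.
\bibitem{BRZ} A. Brown, J.~S. Rosenthal and Q. Zhou. Markov chain CLTs: resolving open problems. arXiv:2609.07819, 2026.
\bibitem{CHU} C. Cousins, S. Haddadan and E. Upfal. Making mean-estimation more efficient using an MCMC trace variance approach: DynaMITE. arXiv:2011.11129, 2020.
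\bibitem{DZ} P. Diaconis and S. Zabell. Closed form summation for classical distributions: variations on a theme of de Moivre. \emph{Statist. Sci.} 6, 1991.
\bibitem{Donoghue} W.~F. Donoghue. \emph{Monotone Matrix Functions and Analytic Continuation}. Springer, 1974.
\bibitem{ENT} A. Eskenazis, P. Nayar and T. Tkocz. Gaussian mixtures: entropy and geometric inequalities. \emph{Ann. Probab.} 46, 2018.
\bibitem{GM} J.~B. Garnett and D.~E. Marshall. \emph{Harmonic Measure}. Cambridge University Press, 2005.
\bibitem{Haagerup} U. Haagerup. The best constants in the Khintchine inequality. \emph{Studia Math.} 70, 1981.
\bibitem{Halmos} P.~R. Halmos. Normal dilations and extensions of operators. \emph{Summa Brasil. Math.} 2, 1950.
\bibitem{Keilson} J. Keilson. \emph{Markov Chain Models: Rarity and Exponentiality}. Springer, 1979.
\bibitem{KV} C. Kipnis and S.~R.~S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.} 104, 1986.
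\bibitem{Kwasnicki} M. Kwa\'snicki. Fluctuation theory for L\'evy processes with completely monotone jumps. \emph{Electron. J. Probab.} 24, 2019. arXiv:1811.06617.
\bibitem{LMN} K. {\L}atuszy\'nski, B. Miasojedow and W. Niemiro. Nonasymptotic bounds on the estimation error of MCMC algorithms. \emph{Bernoulli} 19, 2013.
\bibitem{Lezaud} P. Lezaud. Chernoff and Berry--Ess\'een inequalities for Markov processes. \emph{ESAIM Probab. Stat.} 5, 2001.
\bibitem{Paulin} D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. \emph{Electron. J. Probab.} 20, 2015.
\bibitem{PU} M. Peligrad and S. Utev. On the invariance principle for reversible Markov chains. arXiv:2207.13758, 2022.
\bibitem{Rogers} L.~C.~G. Rogers. Wiener--Hopf factorization of diffusions and L\'evy processes. \emph{Proc. London Math. Soc.} 47, 1983.
\bibitem{RS} D. Rudolf and N. Schweizer. Error bounds of MCMC for functions with unbounded stationary variance. \emph{Statist. Probab. Lett.} 99, 2015.
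\end{thebibliography}

\end{document}
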